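\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\ii}{\mathrm i}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{center}
\textbf{\LARGE Minimax Testing of Monotonicity of Mean Potential Outcomes in a Continuous Treatment with Machine-Learned Nuisances}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hsu, Huber, Lee and Liu proposed a double machine learning test of monotonicity of the average dose-response function. They proved pointwise asymptotic size control and consistency when the product of the two first-step errors is $o_p(n^{-1/2})$. We construct a test that controls size in finite samples for any given bound $\delta$ on this product, and we determine the smallest $L_1$ violation of monotonicity that can be detected. For every smoothness $s>0$ and every $\delta$, the test is minimax optimal up to logarithmic factors. For $1/4\le s\le1/2$ it is optimal up to constants, with rate
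\[
n^{-2s/(4s+1)}+\delta+\Big(\frac{\delta^2}{n\log(e+n\delta^2)}\Big)^{s/(4s+1)} .
\]
In this range the first step is costless if and only if $\delta=O(n^{-1/2})$. For every other $s$, polynomially slower first steps are costless. We also show that the original test has a polynomially suboptimal separation rate for every $s$, and that it can be augmented to remove this loss without changing its asymptotic size.
\end{abstract}

\section{Introduction}

When a treatment is continuous, a basic question is whether a larger dose ever lowers the mean outcome. Hsu, Huber, Lee and Liu (2022), henceforth HHLL, study this question under unconfoundedness with high-dimensional covariates. They estimate a countable family of moment inequalities by double machine learning (DML; Chernozhukov et al., 2018) and combine them in a Cram\'er--von Mises statistic. Their Theorem 3.1 gives asymptotic size control at each fixed null distribution and consistency against each fixed alternative. It requires the product of the $L_2$ errors of the outcome regression and the generalized propensity score to be $o_p(n^{-1/2})$. It does not say how small a violation can be detected, or what can be done with a slower first step.

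In this paper we answer both questions. Let $\delta$ bound the product of the first-step errors, let $s$ be the $L_1$ smoothness of the dose-response function, and put $\bar s=\max(s,1)$. Define
\begin{align}
&\rho_n^0(s)=n^{-2s/(4s+1)}+n^{-\bar s/(2\bar s+1)},\qquad
\Lambda=\log(e+n\delta^2),\qquad
I_n=\Big(\frac{\delta^2}{n\Lambda}\Big)^{s/(4s+1)},\notag\\
&\rho_n(s,\delta)=\rho_n^0(s)+\delta+\min\{\sqrt\delta,\,I_n\}.\label{rate}
\end{align}
Our test has level $\alpha$ in finite samples, uniformly over the null. It is consistent against every fixed alternative whenever $\delta\to0$, and it detects $L_1$ violations of order $\rho_n(s,\delta)$. We prove a lower bound for all tests that matches this rate up to logarithmic factors. The match is up to constants when $1/4\le s\le1/2$, and also for $s>1/2$ when the terms involving $\delta$ dominate.

The rate is not the familiar sum of an oracle rate and the product of errors. For $s=1/2$ and $\delta=n^{-1/3}$, both are of order $n^{-1/3}$, yet the minimax rate is $n^{-5/18}(\log n)^{-1/6}$. The gain over the HHLL test is polynomial. For curves of bounded variation, our test detects violations of order $n^{-1/3}$ when each first-step error is $n^{-1/6}$. The HHLL test can miss violations of any order $o(n^{-1/4})$ even when the propensity score is known.

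The test has two components. At coarse scales, we learn the most violated moment inequality on one half of the sample and evaluate it on the other half. At fine scales, a bounded monotone function has little oscillation, so we test for excess oscillation in $L_1$. For this we use products of doubly robust scores, whose analysis needs only second moments.

Our paper is related to work on inference for dose-response curves. The doubly robust score goes back to Kennedy et al.\ (2017), and Westling et al.\ (2020) estimate the curve assuming monotonicity. Westling (2022), Hudson et al.\ (2023) and Doss et al.\ (2024) test whether it is flat, and Wang et al.\ (2026) give projection tests for general function-valued parameters. These papers give sufficient conditions on the first step. We know of no earlier minimax separation rate for causal monotonicity. For regression without a first step, see D\"umbgen and Spokoiny (2001), Baraud et al.\ (2005) and Chetverikov (2019). The two exponents in $\rho^0_n(s)$ come from Ingster (1993) and, for smooth signals, Juditsky and Nemirovski (2002). Our contribution concerns the joint dependence on $n$ and $\delta$.

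We treat the first step as a black box, following Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2024). The closest work technically is on tolerant testing, where the null is a small ball around a given point (Ingster, 2001; Canonne et al., 2022; Kania et al., 2025). The term $I_n$ is the counterpart of the interpolation regime that the last two papers identify up to logarithmic factors. We show that first-step error forces this regime on the causal problem, although the null itself has no tolerance. We then attain it for a null that is an infinite-dimensional cone, with scores that have unknown distribution and are dependent across doses.

The remainder proceeds as follows. Section \ref{hyp} states the hypotheses. Section \ref{test} presents the test and compares it with that of HHLL. Section \ref{opt} gives the lower bound, Section \ref{other} treats other distances, and Section \ref{concl} concludes. Proofs are in the Appendix.

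\section{Distance of the Dose-Response Function from Monotonicity}\label{hyp}

We observe i.i.d.\ copies $Z_i=(Y_i,T_i,X_i)$, $i=1,\dots,n$, of an outcome $Y=Y(T)$, a real treatment $T$, and covariates $X$ in an arbitrary space $\mathcal X$. Throughout, $n\ge9$. Let $p(t,x)$ be the conditional density of $T$ given $X=x$, let $\gamma(t,x)=E[Y|T=t,X=x]$, and let $\mu(t)=E[Y(t)]$.

\begin{assumption}[Weak unconfoundedness]\label{unc}
For every $t$, $Y(t)$ and $T$ are independent given $X$.
\end{assumption}

Under this assumption $\mu(t)=E[\gamma(t,X)]$. The null hypothesis is
\[
H_0:\ \mu\text{ is nondecreasing on }[0,1].
\]
Unmarked integrals and the norms $\|\cdot\|_q$ refer to Lebesgue measure on $[0,1]$. Let $\M$ be the cone of integrable nondecreasing functions on $(0,1)$. We measure violations by
\[
d(g)=\inf_{m\in\M}\|g-m\|_1 .
\]
This functional is 1-Lipschitz in $L_1$, and it vanishes only if $g$ agrees almost everywhere with a nondecreasing function. Define the set of instruments
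\[
\W=\Big\{w:\ |w|\le1,\ \int wm\le0\text{ for all }m\in\M\Big\}.
\]
The moments of HHLL are $\int w\mu$, where $w\in\W$ is a difference of indicators of two intervals of equal length. The next lemma shows that $d(\mu)$ is the largest violation over all of $\W$.

Call the $2^j$ dyadic intervals of length $2^{-j}$ the cells of level $j$. Let $\Pi_{jr}$ be the orthogonal projection onto functions that are polynomials of degree at most $r$ on each such cell. Write $\Pi_j=\Pi_{j0}$.

\begin{lemma}\label{dual}
For every integrable $g$, $d(g)=\max_{w\in\W}\int wg$. Moreover, $\Pi_j\W\subset\W$.
\end{lemma}

Smoothness is imposed only on alternatives, and only on $\mu$. For $s,L>0$ and $r=\lfloor s\rfloor$, the Nikolskii class $\Sigma(s,L)$ consists of the integrable $g$ with
\[
\int_0^{1-(r+1)u}|\Delta_u^{r+1}g(t)|\,dt\le Lu^s\quad\text{for }0<u<1/(r+1),
\]
where $\Delta_ug(t)=g(t+u)-g(t)$. It contains a H\"older ball of order $s$. For $s=1$ it contains every function with total variation at most $L/2$.

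\section{Multiscale DML Monotonicity Test}\label{test}

Let $\hat\gamma$ and $\hat p$ be computed by any method from an independent sample, such as the other folds in cross-fitting. We condition on that sample and treat them as fixed. Write $\|g\|_P^2=E[g(T,X)^2]$.

\begin{assumption}[First step]\label{first}
For constants $\delta\in[0,1]$ and $B\ge2$:
\begin{itemize}
\item[(i)] $\|\hat\gamma-\gamma\|_P\,\|\hat p-p\|_P\le\delta$.
\item[(ii)] $1/B\le p\le B$ and $\hat p\ge1/B$ on $[0,1]\times\mathcal X$.
\item[(iii)] $E\{E[Y^2|T=t,X]\}\le B^2$ and $E[\hat\gamma(t,X)^2]\le B^2$ for all $t\in[0,1]$.
\end{itemize}
\end{assumption}

Part (i) replaces the rate conditions of HHLL, and neither estimator has to be consistent. Parts (ii) and (iii) replace their lower bound on $p$ and their bound on the conditional variance. They are not implied by those two conditions, since they also bound $p$ from above and bound the estimators and the second moments uniformly in the dose. If $|Y|\le B$, clipping $\hat\gamma$ and $\hat p$ enforces the conditions on the estimators without increasing either error.

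For bounded $w$ vanishing outside $[0,1]$, the doubly robust score is
\[
\psi_i(w)=\int w(t)\hat\gamma(t,X_i)\,dt+w(T_i)\frac{Y_i-\hat\gamma(T_i,X_i)}{\hat p(T_i,X_i)} .
\]
Put $v=3B^3$.

\begin{lemma}\label{score}
Under Assumptions \ref{unc} and \ref{first}, there is a function $f$ with $|f|\le v$ and $\|f-\mu\|_1\le v\delta$ such that, for all bounded $w$,
\[
E[\psi_i(w)]=\int wf,\qquad E[\psi_i(w)^2]\le v^2\|w\|_2^2 .
\]
\end{lemma}

Let $J=\lceil\log_2n\rceil$. We compute two families of statistics.

\begin{itemize}
\item[Step 1.] (Learned instruments) For $0\le j,r\le J$, let $(e_l)$ be an orthonormal basis of the range of $\Pi_{jr}$, and set
\[
\hat f_{jr}=\sum_l\Big\{\frac1{\lfloor n/2\rfloor}\sum_{i\le n/2}\psi_i(e_l)\Big\}e_l .
\]
Let $\hat w_{jr}$ be the first element of a fixed $L_2$-dense sequence in $\W$ with $\int\hat w_{jr}\hat f_{jr}\ge d(\hat f_{jr})-1/n$. If $r=0$, replace it by its image under $\Pi_j$, which preserves this inequality. Define
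\[
\hat\nu_{jr}=\frac1{\lceil n/2\rceil}\sum_{i>n/2}\psi_i(\hat w_{jr}).
\]

\item[Step 2.] (Oscillation) For $j<k$, let $w_t=2^k1_{\mathcal C_k(t)}-2^j1_{\mathcal C_j(t)}$, where $\mathcal C_j(t)$ is the cell of level $j$ containing $t$. For $\lambda>0$ and $\ii=\sqrt{-1}$, define
\[
\hat S_{jk}(\lambda)=\int_0^1\!\!\int_0^\lambda\frac1{u^2}\Big[1-\operatorname{Re}\prod_{i=1}^n\Big(1+\frac{\ii u\,\psi_i(w_t)}n\Big)\Big]du\,dt .
\]
The integrand is a polynomial in $u$ and a step function in $t$.
\end{itemize}

Step 1 uses the standard device of learning a test direction on a separate sample, as in Lundborg et al.\ (2024). Its target is $\nu_{jr}=\int\hat w_{jr}f$. The target of Step 2 is
\[
S_{jk}(\lambda)=\int F_\lambda(g_{jk}(t))\,dt,\qquad g_{jk}=(\Pi_k-\Pi_j)f,\qquad F_\lambda(x)=\int_0^\lambda\frac{1-\cos ux}{u^2}\,du .
\]
We have $1-\cos y\le y^2/2$ for all $y$, $1-\cos y\ge y^2/3$ for $|y|\le1$, and $F_\infty(x)=\pi|x|/2$. Hence
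\begin{equation}\label{F}
\tfrac13\min\{|x|,\lambda x^2\}\le F_\lambda(x)\le\tfrac12\min\{\pi|x|,\lambda x^2\}.
\end{equation}
Fourier and polynomial surrogates for nonsmooth functionals are well known under Gaussian noise (Lepski et al., 1999; Cai and Low, 2011; Carpentier and Verzelen, 2019). The product in Step 2, familiar from the central limit theorem of McLeish (1974), removes the need to know the noise distribution. Let $\sigma_k=v(2^k/n)^{1/2}$.

\begin{lemma}\label{osc}
Under Assumptions \ref{unc} and \ref{first}, for $j<k$ and $0<\lambda\le\sqrt n/v$,
\[
E\big[\{\hat S_{jk}(\lambda)-S_{jk}(\lambda)\}^2\big]\le\frac{400v^2}n\exp(2\lambda^2\sigma_k^2).
\]
\end{lemma}

To combine the statistics, choose a nonempty set $\K\subset\{0,\dots,2J\}$ of finest levels. Put $\tau=\max\{\delta,|\K|/\sqrt n\}$ and $j_0=\lceil\frac13\log_2n\rceil$. Let $j_1$ be the smallest $j\ge j_0$ with $2^{-j}\le\tau$. Define
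\begin{align*}
&\mathcal J=\{(j,j+1):j_0\le j<j_1\}\cup\{(j_1,k):k\in\K,\ k>j_1\},\qquad \K'=\{k\in\K:2^k\ge n\},\\
&\tau_\nu=\delta+\frac{J+1}{\sqrt n},\qquad\tau_j=\max\{\tau,2^{-j}\},\qquad\tau_k'=(n2^{-k})^{1/2}\tau+(|\K|/n)^{1/2},\\
&\lambda_{jk}=\sigma_k^{-1}\big\{\tfrac12\log(e\sqrt n\,\tau_j)\big\}^{1/2}.
\end{align*}
Every $k\in\K'$ exceeds $j_1$, because $j_1\le\lceil\frac12\log_2n\rceil$. The test statistic is
\[
\widehat T=\max\Big\{\max_{0\le j,r\le J}\frac{\hat\nu_{jr}}{\tau_\nu},\ \max_{(j,k)\in\mathcal J}\frac{\hat S_{jk}(\lambda_{jk})}{\tau_j},\ \max_{k\in\K'}\frac{\hat S_{j_1k}(1/\sigma_k)}{\tau_k'}\Big\},
\]
with empty maxima omitted. The decision rule is
\begin{equation}\label{rule}
\text{reject }H_0\text{ if }\widehat T>c_\alpha=v(7+80/\sqrt\alpha).
\end{equation}
The levels suited to smoothness $s$, both of which lie in $\{0,\dots,2J\}$, are
\[
k_1=\Big\lfloor\frac1{4s+1}\log_2\frac{n\Lambda}{\max(\delta^2,1/n)}\Big\rfloor,\qquad k_2=\Big\lceil\frac{2\log_2n}{4s+1}\Big\rceil .
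\]

\begin{thm}\label{main}
Let Assumptions \ref{unc} and \ref{first} hold, and let $\alpha,\beta\in(0,1)$.
\begin{itemize}
\item[(a)] Under $H_0$, $P(\widehat T>c_\alpha)\le\alpha$ for every $n\ge9$.
\item[(b)] Let $s,L>0$ and $k_1,k_2\in\K$. There is $C$, depending only on $(\alpha,\beta,B,s,L)$, such that $P(\widehat T>c_\alpha)\ge1-\beta$ whenever $\mu\in\Sigma(s,L)$ and
\[
d(\mu)\ge C\big\{\rho_n(s,\delta)+|\K|^{1/2}n^{-2s/(4s+1)}\big\}.
\]
\item[(c)] If $B$ and $\mu$ are fixed, $d(\mu)>0$, and $\delta=\delta_n\to0$, then $P(\widehat T>c_\alpha)\to1$.
\end{itemize}
\end{thm}

With $\K=\{k_1,k_2\}$ the separation rate is $\rho_n(s,\delta)$. With $\K=\{0,\dots,2J\}$ the test depends on neither $s$ nor $L$. It then still attains $\rho_n(s,\delta)$ for every $s>1/2$, and it loses at most a factor $\sqrt{\log n}$ for $s\le1/2$.

\subsection{Comparison with the Cram\'er--von Mises test}

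Let $\phi_n^H$ be the rejection indicator of the test in Theorem 3.1 of HHLL. We allow any fixed number of equal folds, any fixed summable weights $Q$, and any fixed positive tuning constants $\epsilon$ and $\eta$.

\begin{prop}\label{slow}
Let $s,L>0$ and $r_n=o(n^{-s/(2s+2)})$. There is a sequence of laws along which $\limsup_nE[\phi_n^H]\le\alpha$, although $\mu_n\in\Sigma(s,L)$ and $d(\mu_n)\ge r_n$ for large $n$. Along this sequence Assumptions \ref{unc} and \ref{first} hold with $\hat p=p$ and $\sup|\hat\gamma-\gamma|\to0$.
\end{prop}

For every $s$, the rate $n^{-s/(2s+2)}$ is polynomially slower than $\rho_n^0(s)$. The loss can be removed by the power enhancement principle of Fan et al.\ (2015). Let $\phi_n$ be the test (\ref{rule}) applied to the first fold, with the first step estimated on the other folds. Run it with $\delta=n^{-1/2}$, $\K=\{k_1,k_2\}$, level $\alpha_n$ and constant $B_n$. Put $\phi_n^+=\max\{\phi_n^H,\phi_n\}$.

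\begin{cor}\label{aug}
Let $\mathcal Q$ be a set of laws satisfying Assumption \ref{unc}. Suppose that, for some $B$, Assumption \ref{first} holds with $\delta=n^{-1/2}$ with probability tending to one, uniformly over $\mathcal Q$. Given $s,L>0$ and $M_n\to\infty$, there are $\alpha_n\to0$ and $B_n\to\infty$, not depending on $\mathcal Q$ or $B$, such that
\begin{itemize}
\item[(a)] $P(\phi_n^+\ne\phi_n^H)\to0$ uniformly over the laws in $\mathcal Q$ that satisfy $H_0$;
\item[(b)] $P(\phi_n^+=1)\to1$ uniformly over the laws in $\mathcal Q$ with $\mu\in\Sigma(s,L)$ and $d(\mu)\ge M_n\rho_n^0(s)$.
\end{itemize}
\end{cor}

At each fixed law, the product-rate condition of HHLL supplies Assumption \ref{first}(i) with this $\delta$. So $\phi_n^+$ requires no unknown constant, keeps their asymptotic size, and rejects whenever their test does.

\section{Optimality}\label{opt}

In this section $\mathcal X=[0,1]$. Given $(\hat\gamma,\hat p,\delta,B)$, call a test \emph{valid} if its rejection probability is at most $\alpha$ at every law satisfying $H_0$ and Assumptions \ref{unc} and \ref{first}. The test may be randomized and may depend on $s$ and $L$.

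For $|g|\le1/2$, let $P_g$ be the law under which $T$ and $X$ are independent and uniform on $[0,1]$, $Y\in\{-1,1\}$, and $E[Y|T,X]=g(T)$. Its dose-response function is $g$. If $\hat p=1$ and $|\hat\gamma|\le1$, it satisfies Assumption \ref{first} for every $\delta$.

Lemma \ref{score} bounds the first-step bias by a multiple of $\delta$ in $L_1$. The next lemma is a converse: undetectable confounding can produce any bounded perturbation of that size. Its proof uses random signs in the manner of Robins et al.\ (2009) and Balakrishnan et al.\ (2023).

\begin{lemma}\label{hide}
Let $m$ be nondecreasing with $|m|\le1/4$, and let $\hat\gamma(t,x)=m(t)$ and $\hat p=1$. If $|b|\le1/4$ and $\|b\|_1\le\delta$, then every valid test rejects with probability at most $\alpha$ under $P_{m+b}$.
\end{lemma}

In particular, a test that is valid for all $\delta$ at once has no power against any such $P_{m+b}$. Some bound on the first-step error must therefore be supplied. Define
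\[
\underline\rho_n(s,\delta)=n^{-2s/(4s+1)}+\frac{n^{-\bar s/(2\bar s+1)}}{(\log n)^2}+\delta+\min\big\{\sqrt{\delta/\Lambda},\,I_n\big\}.
\]

\begin{thm}\label{lower}
Let $s,L>0$, $B\ge2$ and $\alpha,\beta\in(0,1)$. There are $c_0>0$ and $n_0$, depending only on $(s,L,\beta)$, with the following property. For all $n\ge n_0$ and $\delta\in[0,1]$ there is a pair $(\hat\gamma,\hat p)$ for which every valid test has power at most $\alpha+\beta$ at some law satisfying Assumptions \ref{unc} and \ref{first} with $\mu\in\Sigma(s,L)$ and $d(\mu)\ge c_0\underline\rho_n(s,\delta)$.
\end{thm}

\begin{cor}\label{match}
Uniformly in $\delta$, $\rho_n(s,\delta)/\underline\rho_n(s,\delta)=O(\log^2n)$. The ratio is bounded if $1/4\le s\le1/2$, or if $s>1/2$ and $\delta+I_n\ge n^{-\bar s/(2\bar s+1)}$. For $1/4\le s\le1/2$, the minimax separation rate is of order $n^{-2s/(4s+1)}+\delta+I_n$. It is of order $n^{-2s/(4s+1)}$ if and only if $\delta=O(n^{-1/2})$.
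\end{cor}

Table \ref{tab} follows by comparing the terms in (\ref{rate}). The product rate $n^{-1/2}$ is the exact threshold in its second row, and it is stronger than necessary in all other rows.

\begin{table}[ht]
\centering
\caption{First-step accuracy needed for the oracle rate}\label{tab}
\begin{tabular}{ccc}
\toprule
Smoothness & Rate when $\delta=0$ & Largest $\delta$ preserving that rate\\
\midrule
$0<s<1/4$ & $n^{-2s/(4s+1)}$ & $n^{-4s/(4s+1)}$\\
$1/4\le s\le1/2$ & $n^{-2s/(4s+1)}$ & $n^{-1/2}$\\
$1/2<s<1$ & $n^{-1/3}$ & $n^{-(s+1)/(6s)}$\\
$s\ge1$ & $n^{-s/(2s+1)}$ & $n^{-s/(2s+1)}$\\
\bottomrule
\end{tabular}

\smallskip
{\small Note: The second row is sharp up to constants, and the others up to logarithmic factors.}
\end{table}

\section{Testing Monotonicity in Other Distances}\label{other}

We now consider $d_q(g)=\inf_{m\in\M}\|g-m\|_q$ for $2\le q\le\infty$. Let $\Sigma_q(s,L)$ consist of the $g$ with $\|\Delta_ug\|_{L_q[0,1-u]}\le Lu^s$ for $0<u<1$. Let $j$ be the smallest integer with $2^{-j}\le\delta^{1/(s+1-1/q)}$, and consider the rule
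\begin{equation}\label{ruleq}
\text{reject }H_0\text{ if }d_2(\hat f_{j0})>v2^{j/2}\delta\big(1+\sqrt{3/\alpha}\big).
\end{equation}

\begin{prop}\label{Lq}
Let $2\le q\le\infty$, $0<s\le1$, $s\ge1/q$ and $n^{-1/2}\le\delta\le1$. Put $\rho=\delta^{s/(s+1-1/q)}$. There are $c_0,C>0$, not depending on $n$ or $\delta$, such that the following hold.
\begin{itemize}
\item[(a)] Under Assumptions \ref{unc} and \ref{first}, the test (\ref{ruleq}) has level $\alpha$. It has power at least $1-\beta$ if $\mu\in\Sigma_q(s,L)$ and $d_q(\mu)\ge C\rho$.
\item[(b)] For $\hat\gamma=0$ and $\hat p=1$, there is $g\in\Sigma_q(s,L)$ with $d_q(g)\ge c_0\rho$ such that every valid test has power at most $\alpha$ under $P_g$.
\end{itemize}
\end{prop}

At $\delta=n^{-1/2}$ the optimal sup-norm rate is thus $n^{-s/(2s+2)}$. The regression rate $(\log n/n)^{s/(2s+1)}$ of Baraud et al.\ (2005) is unattainable. Hence a multiscale regression test applied to doubly robust pseudo-outcomes cannot keep both its size and its rate under this product condition alone.

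\section{Conclusion}\label{concl}

We have given a finite-sample DML test of monotonicity of the dose-response function and determined how its best possible separation rate depends on the first step. Three limitations remain. Outside the cases in Corollary \ref{match}, the bounds may differ by a factor of up to $\log^2n$. The lower bound for $I_n$ uses spatially inhomogeneous curves, and we do not claim it for H\"older balls. Finally, the critical value comes from Chebyshev's inequality and is conservative, so use in moderate samples would call for sharper calibration.

\newpage
\begin{center}{\Large APPENDIX}\end{center}
\appendix

\section{Proof of Lemma \ref{dual}}

For $w\in\W$ and $m\in\M$, we have $\int wg\le\int w(g-m)\le\|g-m\|_1$. Conversely, $d$ is sublinear on $L_1$ because $\M$ is a convex cone. The Hahn--Banach theorem gives a linear functional that is dominated by $d$ and equals $d(g)$ at $g$. Since $d\le\|\cdot\|_1$, this functional is integration against some $w$ with $|w|\le1$. Since $d=0$ on $\M$, we have $w\in\W$. The last claim holds because $\Pi_j$ is self-adjoint and preserves both $\M$ and the bound $|w|\le1$. \hfill$\square$

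\section{Appendix for Section \ref{test}}

\noindent\textbf{Proof of Lemma \ref{score}:}
Let $f(t)=E[\hat\gamma+(p/\hat p)(\gamma-\hat\gamma)]$, with all functions evaluated at $(t,X)$. Iterated expectations give $E[\psi_i(w)]=\int wf$. Also $|f|\le B+2B^3\le v$.

Next, $f(t)-\mu(t)=E[(\hat\gamma-\gamma)(\hat p-p)/\hat p]$ and $1/\hat p\le B^2p$. By Cauchy--Schwarz,
\[
\|f-\mu\|_1\le B^2\int E\big[|\hat\gamma-\gamma|\,|\hat p-p|\,p\big]dt\le B^2\delta .
\]
The first term of $\psi_i(w)$ has second moment at most $B^2\|w\|_2^2$. Since $p/\hat p^2\le B^3$, the second has second moment at most $4B^5\|w\|_2^2$. Finally, $B+2B^{5/2}\le v$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma \ref{osc}:}
Write $G_i(t)=\psi_i(w_t)$, $g=g_{jk}$ and $\sigma=\sigma_k$. The function $w_t$ is the symmetric kernel of the orthogonal projection $\Pi_k-\Pi_j$, and $\|w_t\|_2^2\le2^k$. Lemma \ref{score} gives
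\[
E[G_i(t)]=g(t),\qquad|g|\le2v,\qquad E[G_i(t)^2]\le n\sigma^2 .
\]

\emph{Bias.} For real $y$ and $N\le n$, telescoping gives
\[
|(1+\ii y/n)^N-e^{\ii Ny/n}|\le N\frac{y^2}{2n^2}\Big(1+\frac{y^2}{n^2}\Big)^{n/2}\le\frac{y^2}{2n}e^{y^2/(2n)} .
\]
For $y=ug(t)$ with $0<u\le\lambda$, we have $y^2/(2n)\le2u^2v^2/n\le2$. Therefore
\begin{equation}\label{exp}
|(1+\ii ug(t)/n)^N-e^{\ii Nug(t)/n}|\le15u^2v^2/n .
\end{equation}
By independence, the product in $\hat S_{jk}(\lambda)$ has mean $(1+\ii ug(t)/n)^n$. The absolute bias is thus at most $15\lambda v^2/n\le15v/\sqrt n$.

\emph{Variance.} Let
\[
\Theta(u,t)=\prod_{i=2}^n(1+\ii uG_i(t)/n),\qquad H(t)=\int_0^\lambda u^{-1}\operatorname{Im}\Theta(u,t)\,du .
\]
The real part of the full product is $\operatorname{Re}\Theta-(uG_1/n)\operatorname{Im}\Theta$. So $\hat S_{jk}(\lambda)$ equals a function of $Z_2,\dots,Z_n$ plus
\[
n^{-1}\int G_1H=n^{-1}\psi_1\big((\Pi_k-\Pi_j)H\big).
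\]
The Efron--Stein inequality, symmetry in the observations, and Lemma \ref{score} give
\[
\Var\hat S_{jk}(\lambda)\le nE\big[\Var(\hat S_{jk}(\lambda)\mid Z_2,\dots,Z_n)\big]\le\frac{v^2}n\sup_tE[H(t)^2].
\]
Since $|\int_0^xu^{-1}\sin u\,du|\le2$ for all $x$, (\ref{exp}) with $N=n-1$ gives $|E[H(t)]|\le2+15/2\le10$. Also $|E[\Theta]|\ge1$ and $E|\Theta|^2\le(1+u^2\sigma^2/n)^{n-1}$, so
\[
\Var(\operatorname{Im}\Theta)\le e^{u^2\sigma^2}-1\le u^2\sigma^2e^{u^2\sigma^2}.
\]
By Minkowski's inequality, the standard deviation of $H(t)$ is at most $\lambda\sigma e^{\lambda^2\sigma^2/2}\le e^{\lambda^2\sigma^2}$. The mean squared error is therefore at most $(225+100+e^{2\lambda^2\sigma^2})v^2/n$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{main}:}
Let $T^*$ be $\widehat T$ with each $\hat\nu_{jr}$ and $\hat S_{jk}$ replaced by its target. We first bound $\widehat T-T^*$.

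Lemma \ref{osc} applies to every frequency used. Indeed, $|\K|\le2J+1\le n$ gives $1\le\sqrt n\tau_j\le n$. For $(j,k)\in\mathcal J$ it follows that $\frac12\log(e\sqrt n\tau_j)\le2n^{1/3}\le2^k$, which means $v\lambda_{jk}\le\sqrt n$. For $k\in\K'$ we have $v/\sigma_k\le1$.

Conditioning on the first half of the sample gives $E[(\hat\nu_{jr}-\nu_{jr})^2]\le2v^2/n$. Since $2^j<1/\tau$ for $j_0\le j<j_1$,
\[
\sum_{(j,k)\in\mathcal J}\frac1{\sqrt n\tau_j}\le\frac{2+|\K|}{\sqrt n\tau}\le3 .
\]
Bounding a maximum of squares by their sum, we obtain
\begin{equation}\label{dev}
E[(\widehat T-T^*)^2]\le2v^2+400ev^2\sum_{(j,k)\in\mathcal J}\frac1{\sqrt n\tau_j}+400e^2v^2\le(80v)^2 .
\end{equation}

\emph{Part (a).} Under $H_0$, $\nu_{jr}\le\|f-\mu\|_1\le v\tau_\nu$. Monotonicity and $|\mu|\le B$ give $\|\mu-\Pi_j\mu\|_1\le2B2^{-j}$. The operators $\Pi_j$ are $L_1$ contractions and $(\Pi_k-\Pi_j)\mu=\Pi_k(\mu-\Pi_j\mu)$. Hence
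\[
\|g_{jk}\|_1\le2v\delta+2B2^{-j}\le4v\tau_j .
\]
By (\ref{F}), $S_{jk}(\lambda_{jk})\le2\pi v\tau_j$. For $k\in\K'$, the quadratic bound in (\ref{F}) and $|g_{j_1k}|\le2v$ give $S_{j_1k}(1/\sigma_k)\le4v^2\tau/\sigma_k\le4v\tau_k'$. Thus $T^*\le7v$, and (a) follows from (\ref{dev}) and Markov's inequality.

\emph{Part (b).} Here $\lesssim$ hides constants depending only on $(\alpha,\beta,B,s,L)$. Let $r=\lfloor s\rfloor$ and $j_*=\lceil\log_2n/(2\bar s+1)\rceil$. We may assume $r\le J$. Otherwise $n$ is bounded in terms of $s$, and the claim is vacuous for large $C$ because $d(\mu)\le B$.

We use the Jackson inequality for splines (DeVore and Lorentz, 1993, Chapter 7): for integrable $g$, the $L_1$ distance from $g$ to the range of $\Pi_{jr}$ is at most $C_r\sup_{u\le2^{-j}}\|\Delta_u^{r+1}g\|_{L_1[0,1-(r+1)u]}$. By scaling, the $L_1$ operator norm of $\Pi_{jr}$ depends only on $r$. So
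\begin{equation}\label{jack}
\|\mu-\Pi_{jr}\mu\|_1\lesssim2^{-js}\quad\text{for all }j\ge0 .
\end{equation}
Lemma \ref{score} gives
\begin{equation}\label{var}
E\|\hat f_{jr}-\Pi_{jr}f\|_2^2\le3v^2(r+1)2^j/n .
\end{equation}
By (\ref{dev}) and (\ref{var}), there is an event of probability at least $1-\beta$ on which
\[
|\widehat T-T^*|\lesssim1,\qquad\|\hat f_{j_*r}-\Pi_{j_*r}f\|_1\lesssim n^{-\bar s/(2\bar s+1)} .
\]
Suppose that this event occurs and the test accepts, so that $T^*\lesssim1$. It suffices to deduce that $d(\mu)\lesssim\rho_n(s,\delta)+|\K|^{1/2}n^{-2s/(4s+1)}$.

For any integrable $g$, the choice of $\hat w_{j_*r}$ gives
\begin{equation}\label{learn}
d(g)\le\int\hat w_{j_*r}g+n^{-1}+2\|\hat f_{j_*r}-g\|_1 .
\end{equation}
If $s\ge1$, take $g=f$. Lemma \ref{score} and (\ref{jack}) give $\|\hat f_{j_*r}-f\|_1\lesssim\delta+n^{-s/(2s+1)}$. Also $\nu_{j_*r}\lesssim\tau_\nu\lesssim\delta+n^{-s/(2s+1)}$. Hence $d(\mu)\le d(f)+v\delta\lesssim\delta+n^{-s/(2s+1)}$, as required.

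Now let $s<1$, so that $(j_*,r)=(j_0,0)$. Take $g=\Pi_{j_0}f$ in (\ref{learn}). Since $\hat w_{j_00}$ is constant on the cells of level $j_0$, the integral equals $\nu_{j_00}$. Thus
\begin{equation}\label{coarse}
d(\Pi_{j_0}f)\lesssim\delta+n^{-1/3}.
\end{equation}
The lower bound in (\ref{F}) gives $|x|\le3F_\lambda(x)+\{3F_\lambda(x)/\lambda\}^{1/2}$. By Jensen's inequality,
\begin{equation}\label{inv}
\|g_{jk}\|_1\le3S_{jk}(\lambda)+\{3S_{jk}(\lambda)/\lambda\}^{1/2}.
\end{equation}
For $j_0\le j<j_1$ we have $\tau_j=2^{-j}$ and $1/\lambda_{j,j+1}\le\sqrt2\,\sigma_{j+1}$. So (\ref{inv}) gives
\[
\|g_{j,j+1}\|_1\lesssim2^{-j}+(2^{-j}/n)^{1/4}.
\]
These bounds decrease geometrically, and their sum is $\lesssim n^{-1/3}$. With (\ref{coarse}), this gives $d(\Pi_{j_1}f)\lesssim\delta+n^{-1/3}$.

For $k\in\K$, let $R_k=\|g_{j_1k}\|_1$ if $k>j_1$, and $R_k=0$ otherwise. Apply (\ref{jack}) at level $\max(k,j_1)$, together with $\|f-\mu\|_1\le v\delta$ and (\ref{inv}). This yields
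\begin{equation}\label{fine}
d(\mu)\lesssim\delta+n^{-1/3}+2^{-ks}+R_k,\qquad R_k\lesssim\tau+\Big(\frac{\tau^22^k}{n\log(e\sqrt n\tau)}\Big)^{1/4}.
\end{equation}
If $\tau=|\K|/\sqrt n$, then $\tau\lesssim n^{-1/3}$. Taking $k=k_2$ gives $d(\mu)\lesssim n^{-1/3}+|\K|^{1/2}n^{-2s/(4s+1)}$, which suffices.

Otherwise $\tau=\delta\ge n^{-1/2}$, and $\log(e\sqrt n\tau)$ is of order $\Lambda$. Taking $k=k_1$ gives
\begin{equation}\label{bI}
d(\mu)\lesssim\delta+n^{-1/3}+I_n .
\end{equation}
For $s\ge1/4$ this suffices, because $I_n\le\delta^{4s/(4s+1)}\le\sqrt\delta$. For $s<1/4$ we have $k_2\in\K'$, and
\[
\tau'_{k_2}\le2\delta,\qquad\tau'_{k_2}\sigma_{k_2}=v\delta+v|\K|^{1/2}2^{k_2/2}/n .
\]
Then (\ref{inv}) with $\lambda=1/\sigma_{k_2}$ gives $R_{k_2}\lesssim\sqrt\delta+|\K|^{1/4}n^{-2s/(4s+1)}$. Insert this in the first inequality of (\ref{fine}), and take the smaller of the result and (\ref{bI}). This proves (b).

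\emph{Part (c).} The derivation of (\ref{coarse}) used no smoothness. So for any $\beta$, on an event of probability at least $1-\beta$, acceptance implies
\[
d(\mu)\le\|\mu-\Pi_{j_0}\mu\|_1+C(\delta_n+n^{-1/3}).
\]
The right side tends to zero for every integrable $\mu$. \hfill$\square$

\bigskip
\noindent\textbf{Bump functions.}
The remaining proofs use the following construction. Fix a $C^\infty$ function $\varphi$ with compact support in $(0,1)$ and $|\varphi'|\le1$, such that $\varphi'=1$ on $[1/4,3/8]$ and $\varphi'=-1$ on $[5/8,3/4]$. Then $|\varphi|\le1/2$. For an integer $1/h$ and $\theta\in\mathbb R^{1/h}$, put
\[
g_\theta(t)=\sum_{k=0}^{1/h-1}\theta_k\varphi(t/h-k),\qquad|\theta|_h=h\sum_k|\theta_k| .
\]
Then
\begin{equation}\label{bump}
\|g_\theta\|_1\le|\theta|_h,\qquad g_\theta\in\Sigma(s,C_sh^{-s}|\theta|_h),\qquad d(g_\theta)\ge|\theta|_h/256 .
\end{equation}
The first claim is immediate. For the second, the $L_1$ norm of $\Delta_u^{r+1}g_\theta$ is at most
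\[
\min\big\{2^{r+1}\|g_\theta\|_1,\ u^{r+1}\|g_\theta^{(r+1)}\|_1\big\}\le C_s|\theta|_h(u/h)^s .
\]
For the third, suppose that $g$ has slope at most $-\kappa$ on an interval $U$ of length $l$. Pairing each $t$ in the left half of $U$ with $t+l/2$ gives
\begin{equation}\label{slope}
\int_U|g-m|\ge\kappa l^2/4\quad\text{for all }m\in\M .
\end{equation}
Apply this to each bump with $\kappa=|\theta_k|/h$ and $l=h/8$.

\bigskip
\noindent\textbf{Proof of Proposition \ref{slow}:}
Let $\mu_n=g_\theta$ with all $\theta_k=ch^s$, for a small fixed $c$. Choose $h=h_n$ such that $ch^s/256\ge r_n$ for large $n$ and $\sqrt nh^{s+1}\to0$. By (\ref{bump}), $\mu_n$ has the stated properties. Let $Y(t)=\mu_n(t)+\varepsilon$, where $T$ is uniform, $\varepsilon$ is standard normal, and $T,X,\varepsilon$ are independent. Take $\hat\gamma=0$ and $\hat p=1$.

The estimated moments of HHLL are then $\hat\nu(\ell)=n^{-1}\sum_iY_iw_\ell(T_i)$, where $w_\ell$ is a difference of indicators of two intervals of equal length. Their statistic is
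\[
\sum_\ell Q(\ell)\max\{\sqrt n\hat\nu(\ell)/\hat\sigma_\epsilon(\ell),0\}^2 .
\]
Here $\hat\sigma_\epsilon(\ell)$ is the sample standard deviation, floored at $\epsilon$ times that of the instrument comparing the two halves of $[0,1]$.

Since $\mu_n$ has period $h$, $\sup_\ell|\int w_\ell\mu_n|=O(h^{s+1})=o(n^{-1/2})$. The $w_\ell$ form a bounded VC-type class. For such a class multiplied by a function, the expected supremum of the empirical process is at most a constant times the $L_2$ norm of that function (van der Vaart and Wellner, 1996, Theorem 2.14.1). As $\|\mu_n\|_\infty\to0$, it follows that, uniformly in $\ell$,
\[
\sqrt n\hat\nu(\ell)=n^{-1/2}\sum_i\varepsilon_iw_\ell(T_i)+o_p(1).
\]
In the same way, their bootstrap process with multipliers $U_i$ equals $n^{-1/2}\sum_iU_i\varepsilon_iw_\ell(T_i)+o_p(1)$. Also $\hat\sigma_\epsilon(\ell)\to\max\{\|w_\ell\|_2,\epsilon\}$ uniformly in probability.

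The studentized moments are thus uniformly $O_p(1)$. Since the moment selection threshold diverges, all selection terms vanish with probability tending to one. By the Donsker and conditional multiplier central limit theorems, the statistic and its bootstrap version have the same limit law. Let $c^*$ be its $1-\alpha$ quantile. The critical value is $\eta$ plus the bootstrap $1-\alpha+\eta$ quantile, so it is at least $c^*+\eta/2$ with probability tending to one. The portmanteau theorem gives the claim. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary \ref{aug}:}
The size of the first fold is proportional to $n$. With $\delta=n^{-1/2}$, the rate in Theorem \ref{main}(b) is therefore $O(\rho_n^0(s))$. Set $\alpha_n=\beta_n=1/B_n$, and let $B_n\to\infty$ through integers so slowly that $C(\alpha_n,\beta_n,B_n,s,L)=o(M_n)$. Eventually $B_n\ge B$. Now apply Theorem \ref{main}(a) and (b) conditionally on the other folds, on the event that Assumption \ref{first} holds. \hfill$\square$

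\section{Appendix for Section \ref{opt}}

Each law below satisfies Assumption \ref{unc}. To see this, take an independent uniform $V$, and set $Y(t)=1$ if $V\le\{1+\gamma(t,X)\}/2$ and $Y(t)=-1$ otherwise.

\bigskip
\noindent\textbf{Proof of Lemma \ref{hide}:}
Let $u_1=\sqrt{|b|}$ on $[0,t_0]$ and $u_1=-\sqrt{|b|}$ on $(t_0,1]$, with $t_0$ chosen so that $\int u_1=0$. Put $u_2=\operatorname{sign}(b)u_1$. Then $u_1u_2=b$ and $|u_1|,|u_2|\le1/2$.

Divide $\mathcal X$ into $N$ equal intervals and attach an independent fair sign to each. Let $\xi(x)$ equal that sign on the left half of the interval and its negative on the right half. Given $\xi$, let $X$ be uniform, let $Y\in\{-1,1\}$, and set
\[
p(t,x)=1+\xi(x)u_1(t),\qquad\gamma(t,x)=m(t)+\xi(x)u_2(t).
\]
Since $\int\xi=0$, we have $\mu=m$, and $T$ is marginally uniform. Both first-step errors equal $\|b\|_1^{1/2}$, and $1/2\le p\le3/2$. So each of these laws satisfies $H_0$ and Assumption \ref{first}.

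Relative to the uniform law on $\{-1,1\}\times[0,1]^2$, one observation has density
\[
(1+\xi u_1)(1+ym+y\xi u_2)=1+y(m+b)+\xi\{u_1(1+ym)+yu_2\}.
\]
If $x_1,\dots,x_n$ lie in distinct intervals, the $\xi(x_i)$ are independent and centered. The sample density averaged over $\xi$ then equals that of $P_{m+b}^n$. The complementary event has probability at most $n^2/N$. So a valid test rejects under $P_{m+b}$ with probability at most $\alpha+n^2/N$. Let $N\to\infty$. \hfill$\square$

\bigskip
We prove Theorem \ref{lower} by moment matching, as in Lepski et al.\ (1999), Ingster (2001) and Juditsky and Nemirovski (2002). We need two lemmas.

\begin{lemma}\label{mix}
Let $|m|\le1/4$. Let $\pi_0,\pi_1$ be probability measures on $[-1/2,1/2]$ with $\pi_0(\{0\})\ge1/2$, and let $D_l$ be the difference of their $l$th moments. Let $Q_a$ be the mixture of $P^n_{m+g_\theta}$ when the $\theta_k$ are i.i.d.\ from $\pi_a$. Then
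\[
\mathrm{TV}(Q_0,Q_1)^2\le h^{-1}\sum_{l\ge1}D_l^2(nh)^l/l! .
\]
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{mix}:}
Condition on all $(T_i,X_i)$, whose law is the same under $Q_0$ and $Q_1$. Outcomes in different intervals $[kh,(k+1)h)$ are then independent. Suppose that the $k$th interval contains $n_k$ observations. Their likelihood ratio relative to $P_m$ is
\[
\mathcal L_a=\int\prod_i(1+\vartheta\zeta_i)\,d\pi_a(\vartheta),\qquad\zeta_i=\frac{\varphi(T_i/h-k)Y_i}{1+Y_im(T_i)} .
\]
Under $P_m$ the $\zeta_i$ are independent, centered, and have variance at most one. Products over distinct subsets are therefore orthogonal. Since $\mathcal L_0\ge1/2$, the Kullback--Leibler divergence for this interval is at most
\[
E_{P_m}[(\mathcal L_1-\mathcal L_0)^2/\mathcal L_0]\le2\sum_{l\ge1}\binom{n_k}lD_l^2 .
\]
Sum over $k$, use $E\binom{n_k}l=\binom nlh^l\le(nh)^l/l!$, and apply Pinsker's inequality. \hfill$\square$

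\begin{lemma}\label{prior}
Let $N\ge2$ be even, $A>0$ and $0<z\le1/(4N)$. There are finitely supported probability measures $\pi_0,\pi_1$ on $[-A,A]$ such that
\begin{itemize}
\item[(i)] $\pi_0(\{0\})\ge1/2$ and $\int|\vartheta|\,d\pi_0\le3Az^2N$;
\item[(ii)] $\pi_1(\{-Az,Az\})=1/2$ and $\int|\vartheta|\,d\pi_1\le2Az$;
\item[(iii)] $D_l=0$ for $l\le N$, and $|D_l|\le3z^2NA^l$ for $l>N$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{prior}:}
Let $x_1,\dots,x_N$ be the zeros of the Chebyshev polynomial $\mathsf T_N$. They are $\pm\sin(l\pi/(2N))$ for odd $l<N$, and $\sin(l\pi/(2N))\ge l/N$. Set
\[
\omega_i=\frac{z^2}{x_i^2}\cdot\frac{\mathsf T_N(z)}{\mathsf T_N'(x_i)(z-x_i)} .
\]
Lagrange interpolation of $x^{l-2}$ gives $\sum_i\omega_ix_i^l=z^l$ for $2\le l\le N+1$. We have $|\mathsf T_N(z)|\le1$, $|\mathsf T_N'(x_i)|\ge N$ and $|z-x_i|\ge|x_i|/2$. Hence $|\omega_i|\le2z^2/(N|x_i|^3)$, and
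\[
\sum_i|\omega_ix_i|\le4z^2N\sum_{l\text{ odd}}l^{-2}\le5z^2N,\qquad\sum_i|\omega_i|\le5z^2N^2\le\frac5{16}.
\]
For each $i$, let $\pi_0$ put mass $\omega_i^+/4$ at each of $\pm Ax_i$, and let $\pi_1$ put mass $\omega_i^-/4$ at each of $\pm Ax_i$. Let $\pi_1$ also put mass $1/4$ at each of $\pm Az$. Both put their remaining mass at zero. Odd moments vanish, and $|D_l|=\frac12A^l|z^l-\sum_i\omega_ix_i^l|$ for even $l\ge2$. The three claims follow from the displayed bounds. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{lower}:}
It suffices to prove the bound for the largest of the four terms in $\underline\rho_n(s,\delta)$. We take $\hat p=1$ and $\hat\gamma=m$, with $m=0$ except in Case 4. The constant $c>0$ is chosen small in terms of $(s,L,\beta)$. Constants implicit in $\asymp$ and $O(\cdot)$ do not depend on $c$, $n$ or $\delta$.

In Cases 2--4 we construct finitely supported priors with three properties:
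\begin{itemize}
\item Under $\pi_0$, with probability at least $1-\beta/4$, every valid test rejects under $P_{m+g_\theta}$ with probability at most $\alpha$.
\item Under $\pi_1$, with probability at least $1-\beta/4$, $m+g_\theta$ lies in $\Sigma(s,L)$ and has the required distance from $\M$.
\item $\mathrm{TV}(Q_0,Q_1)\le\beta/2$.
\end{itemize}
A valid test then rejects under $Q_1$ with probability at most $\alpha+3\beta/4$. So its power is at most $\alpha+\beta$ at one of the admissible alternatives.

\emph{Case 1: the term $\delta$.} Take $b=c\delta\varphi$. The claim follows from Lemma \ref{hide} and from (\ref{bump}) with $h=1$.

\emph{Case 2: the term $n^{-2s/(4s+1)}$.} Let $1/h=\lceil n^{2/(4s+1)}\rceil$ and $a=ch^s$. Let $\pi_0$ be the point mass at zero, and let $\pi_1$ be uniform on $\{-a,a\}$. By (\ref{bump}), the alternatives lie in $\Sigma(s,L)$ and have distance at least $a/256$. Since $nha^2\le c^2h^{1/2}\le1$, Lemma \ref{mix} gives $\mathrm{TV}^2\le h^{-1}(nha^2)^2\le c^4$.

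\emph{Case 3: the term $a_*=\min\{\sqrt{\delta/\Lambda},I_n\}$.} As this term is the largest, $a_*\ge\delta>0$. Let $N$ be the even integer in $[\Lambda,\Lambda+2)$, and set
\[
\frac1h=\Big\lceil\Big(\frac{n\Lambda}{\delta^2}\Big)^{1/(4s+1)}\Big\rceil,\quad A=\min\Big\{\frac12,\Big(\frac N{e^3nh}\Big)^{1/2}\Big\},\quad a=c\Big(\frac{\delta A}N\Big)^{1/2},\quad z=\frac aA .
\]
Then $h^s\asymp I_n$ and $\delta/(nh\Lambda)^{1/2}\asymp h^{2s}$, so $a\asymp ca_*$. Also $Az^2N=c^2\delta$, and hence $zN=c^2\delta/a=O(c)$. For small $c$ we may therefore use the priors of Lemma \ref{prior}.

Under $\pi_0$, Markov's inequality gives $|\theta|_h\le\delta$ with probability at least $1-3c^2$. On that event Lemma \ref{hide} applies to $b=g_\theta$.

Under $\pi_1$, $E|\theta|_h\le2a=O(ch^s)$. So $g_\theta\in\Sigma(s,L)$ with probability $1-O(c)$. By Chebyshev's inequality, at least a quarter of the $|\theta_k|$ equal $a$ with probability at least $1-4h$, where $h\le n^{-1/(4s+1)}$. On that event $d(g_\theta)\ge a/1024$.

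Finally, put $x=nhA^2\le N/e^3$. Then $z^4N^2/h=c^4n\delta^2/x$, and $x^l/l!\le(ex/l)^l\le e^{-2l}$ for $l\ge N$. Lemma \ref{mix} gives
\[
\mathrm{TV}^2\le9c^4n\delta^2\sum_{l>N}\frac{x^{l-1}}{l!}\le18c^4n\delta^2e^{-2N}\le18c^4 .
\]

\emph{Case 4: the term $n^{-\bar s/(2\bar s+1)}/(\log n)^2$.} Let
\[
1/h=\lceil n^{1/(2\bar s+1)}\rceil,\qquad A=ch^{\bar s},\qquad m(t)=At/h,\qquad N=\lceil\log n\rceil .
\]
Then $0\le m\le c$. Put $x_i=\cos(i\pi/N)$ for $0\le i\le N$, and $x_*=\cosh(1/N)\in[1+1/(2N^2),2]$. Let $\omega_i$ be the Lagrange weights, so that $\sum_i\omega_ix_i^l=x_*^l$ for $l\le N$. The sign of $\omega_i$ is $(-1)^i=\mathsf T_N(x_i)$. Hence $\sum_i|\omega_i|=\mathsf T_N(x_*)=\cosh1<2$.

Let $\pi_0$ put mass $\omega_i^+/4$ at $Ax_i$. Let $\pi_1$ put mass $\omega_i^-/4$ at $Ax_i$ and mass $1/4$ at $Ax_*$. Both put the rest at zero. Then $D_l=0$ for $l\le N$, and $|D_l|\le(2A)^l$ for all $l$. We have $nhA^2\le c^2$ and $1/h\le e^N$. For $4c^2\le1/e$, Lemma \ref{mix} gives
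\[
\mathrm{TV}^2\le e^N\sum_{l>N}(4c^2)^l\le8c^2 .
\]

Under $\pi_0$, $|\theta_k|\le A$, so $m+g_\theta$ is nondecreasing and $P_{m+g_\theta}$ is a null law. Under $\pi_1$, $m+g_\theta\in\Sigma(s,L)$ for small $c$, by (\ref{bump}) and because $m$ is linear with slope at most $c$. With probability tending to one, at least an eighth of the $\theta_k$ equal $Ax_*$. Each of these produces slope at most $-A/(2N^2h)$ on an interval of length $h/8$. By (\ref{slope}), $d(m+g_\theta)\ge A/(4096N^2)$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary \ref{match}:}
The first claim holds because $\Lambda=O(\log n)$. Now let $s\ge1/4$ and $x=n\delta^2$. If $x\le1$, then $I_n\le n^{-2s/(4s+1)}$. If $x>1$, then $\Lambda^3=O(x)$, and so
\[
I_n=\Big(\frac{\delta^4}{x\Lambda}\Big)^{s/(4s+1)}\le\frac{\sqrt\delta}{(x\Lambda)^{1/8}}=O\big(\sqrt{\delta/\Lambda}\big).
\]
In both cases $I_n=O(\underline\rho_n(s,\delta))$. It remains to bound $n^{-\bar s/(2\bar s+1)}$. This is at most $n^{-2s/(4s+1)}$ if $s\le1/2$, and at most $\delta+I_n$ in the other stated case. The minimax rate follows from Theorems \ref{main} and \ref{lower}. Finally, $n^{2s/(4s+1)}I_n=(x/\Lambda)^{s/(4s+1)}$ is bounded if and only if $x$ is bounded, and then also $\delta=O(n^{-2s/(4s+1)})$. \hfill$\square$

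\section{Appendix for Section \ref{other}}

\noindent\textbf{Proof of Proposition \ref{Lq}:}
Let $h=2^{-j}$. A function $g$ that is constant on the cells of level $j$ satisfies $\|g\|_2\le h^{-1/2}\|g\|_1$ and $\|g\|_q\le h^{1/q-1/2}\|g\|_2$.

(a) By Lemma \ref{score}, (\ref{var}) and $\delta\ge n^{-1/2}$, for any $a\in(0,1)$ we have, with probability at least $1-a$,
\[
\|\hat f_{j0}-\Pi_j\mu\|_2\le vh^{-1/2}\delta\big(1+\sqrt{3/a}\big).
\]
Under $H_0$, $\Pi_j\mu\in\M$, so $a=\alpha$ gives the level. With $a=\beta$, acceptance on this event implies $d_2(\Pi_j\mu)=O(h^{-1/2}\delta)$. Applying $\Pi_j$ to an approximating monotone function then gives $d_q(\Pi_j\mu)=O(h^{1/q-1}\delta)$. Also
\[
|\mu(t)-\Pi_j\mu(t)|\le h^{-1}\int_{|u|\le h,\ t+u\in[0,1]}|\mu(t+u)-\mu(t)|\,du ,
\]
so Minkowski's inequality gives $\|\mu-\Pi_j\mu\|_q\le2Lh^s$. Hence $d_q(\mu)=O(h^s+h^{1/q-1}\delta)=O(\rho)$.

(b) Let $g(t)=ch^{s-1/q}\varphi(t/h)$. The $L_q$ norm of $\Delta_ug$ is $O(ch^s\min\{1,u/h\})$. So for small $c$ we have $g\in\Sigma_q(s,L)$, $|g|\le1/4$ and $\|g\|_1\le\delta$. H\"older's inequality on $[0,h]$ and (\ref{slope}) give $d_q(g)\ge ch^s/256$. Now apply Lemma \ref{hide} with $m=0$ and $b=g$. \hfill$\square$

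\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Baraud, Y., S. Huet and B. Laurent (2005). Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function. \emph{Annals of Statistics} 33.
\item Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.
\item Canonne, C. L., A. Jain, G. Kamath and J. Li (2022). The price of tolerance in distribution testing. \emph{Conference on Learning Theory}.
\item Carpentier, A. and N. Verzelen (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Annals of Statistics} 47.
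\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.
\item Chetverikov, D. (2019). Testing regression monotonicity in econometric models. \emph{Econometric Theory} 35.
\item DeVore, R. A. and G. G. Lorentz (1993). \emph{Constructive Approximation}. Springer.
\item Doss, C. R., G. Weng, L. Wang, I. Moscovice and T. Chantarat (2024). A nonparametric doubly robust test for a continuous treatment effect. \emph{Annals of Statistics} 52.
\item D\"umbgen, L. and V. G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics} 29.
\item Fan, J., Y. Liao and J. Yao (2015). Power enhancement in high-dimensional cross-sectional tests. \emph{Econometrica} 83.
\item Hsu, Y.-C., M. Huber, Y.-Y. Lee and C.-A. Liu (2022). Testing monotonicity of mean potential outcomes in a continuous treatment with high-dimensional data. arXiv:2106.04237, version of August 2022.
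\item Hudson, A., et al.\ (2023). An approach to nonparametric inference on the causal dose response function. arXiv:2306.07736.
\item Ingster, Yu.\ I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I--III. \emph{Mathematical Methods of Statistics} 2.
\item Ingster, Yu.\ I. (2001). On testing a hypothesis which is close to a simple hypothesis. \emph{Theory of Probability and Its Applications} 45.
\item Jin, J. and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
\item Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. \emph{Annals of Statistics} 30.
\item Kania, L., T. Manole, L. Wasserman and S. Balakrishnan (2025). Testing imprecise hypotheses. arXiv:2510.20717.
\item Kennedy, E. H., Z. Ma, M. D. McHugh and D. S. Small (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{Journal of the Royal Statistical Society B} 79.
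\item Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
\item Lundborg, A. R., I. Kim, R. D. Shah and R. J. Samworth (2024). The projected covariance measure for assumption-lean variable significance testing. \emph{Annals of Statistics} 52.
\item McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Annals of Probability} 2.
\item Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.
\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Wang, R., A. Osom and B. Zhang (2026). Generalized projection tests for function-valued parameters with applications to testing structural causal assumptions. arXiv:2603.13681.
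\item Westling, T. (2022). Nonparametric tests of the causal null with nondiscrete exposures. \emph{Journal of the American Statistical Association} 117.
\item Westling, T., P. Gilbert and M. Carone (2020). Causal isotonic regression. \emph{Journal of the Royal Statistical Society B} 82.
\end{list}}

\end{document}
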